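\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RT}{R_\Sigma^{\text{SD-TIN}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{How Many Antennas Make Treating Interference as Noise Optimal in a Weakly Interfering Cellular Uplink?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sending Gaussian codewords at full power and treating interference as noise (naive TIN) achieves the sum-capacity of a sufficiently weak interference channel. In a single-antenna cellular uplink, it can be beaten however weak the interference is. We ask how many base station antennas restore its optimality. Consider two or more cells, each with $K$ single-antenna users and $M$ receive antennas. For almost all real or complex channel gains, we show that naive TIN achieves the exact sum-capacity at sufficiently weak interference if $K\le M(M+1)/2$, and that it is strictly sub-optimal at every nonzero interference level otherwise. For real channels in which the users of each cell span the signal space of their base station, we decide the question for all gains: naive TIN has a noisy interference regime if and only if every linear relation among the tensor squares, or the tensor cubes, of the direct channel vectors of a cell also holds for its cross channel vectors. The converse uses a Wasserstein stability inequality for mixtures of independent vectors, which is linear and independent of the block length.
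\end{abstract}

\section{Introduction}
The simplest thing a receiver can do about interference is to treat it as noise (TIN). With Gaussian codes at full power, this achieves the sum-capacity of the 2-user Gaussian interference channel (IC) in the noisy interference regime \cite{SKC,MK,AV}. In a cellular uplink, the corresponding naive scheme lets each base station apply successive decoding (SD) to its own users, and is called SD-TIN. Chaaban and Sezgin \cite{CS} studied it in the PIMAC, where a 2-user multiple access channel (MAC) interferes with a point-to-point link. They found that time division between the MAC users beats SD-TIN whenever their cross gains differ in magnitude. The reason is that time division costs the MAC nothing, while the other receiver prefers fluctuating interference.

Later work identified regimes where variants of TIN are optimal in the uplink within a constant gap or in generalized degrees of freedom \cite{GCDS,JC}. Exact noisy interference results are available for multi-antenna IC's \cite{SCKP,AV2,SP}, where they are obtained by giving side information to the receivers. For inputs with a full-rank covariance, this genie is lossless only if the cross channel matrix is a linear function of the direct one \cite[Lemma 4]{AV2}. In an \emph{overloaded} cell, which has more users $K$ than antennas $M$, this fails for almost all gains.\footnote{The preprint \cite{JMV} notes that the genie argument extends to single-antenna cells with collinear direct and cross gains. It also states a regime for non-collinear gains. That statement is incompatible with \cite{CS} and with Theorem \ref{Never} below.}

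In this paper, we ask how many antennas are needed to remove the phenomenon of \cite{CS}. The genie argument suggests one antenna per user. We show that about $\sqrt{2K}$ antennas are necessary and sufficient. Namely, for almost all channel gains, SD-TIN achieves the sum-capacity at sufficiently weak interference if
\begin{align}
K\le M(M+1)/2,
\end{align}
and it is never optimal otherwise. The threshold is the same for real and complex channels. We know of no earlier proof that SD-TIN is optimal for generic overloaded cells.

For real channels we prove more. If the users of each cell span the signal space of their base station, then a condition on tensor squares and tensor cubes decides the question for all gains (Theorems \ref{Never} and \ref{Main}). Moreover, for generic overloaded cells with equal powers and bounded cross gains, SD-TIN fails once the interference-to-noise ratio (INR) exceeds a constant. Our sufficient condition allows a constant INR at high power, and so it has the right dependence on the power.

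The converse shows that a code which looks Gaussian at its own base station must also look Gaussian at the other ones (Theorem \ref{Stab}). The use of Wasserstein distances and Talagrand's inequality in interference converses is due to Polyanskiy and Wu \cite{PW}. Our proof of Theorem \ref{Stab} adapts the finite-difference method of the Darmois--Skitovich and Khatri--Rao characterizations \cite{KR,KLR}, and the rescaling idea of Hyers \cite{Hyers}. The closest stability results we know are those of Mahvari and Kramer \cite{MaK1,MaK2}, which work with characteristic functions and have constants depending on the dimension. Here the dimension is the block length, so we need constants that do not depend on it.

The paper proceeds as follows. Section \ref{Model} gives the model, and Section \ref{Schemes} describes SD-TIN and two perturbations of it. Section \ref{Comparison} shows when SD-TIN is outperformed. The upper bound is derived in Section \ref{Upper}, from the inequality proved in Section \ref{StabProof}. We count antennas in Section \ref{Discussion} and conclude in Section \ref{Conclusion}.

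\section{System Model}
\label{Model}
There are $J\ge2$ cells. Cell $j$ has a finite nonempty set $\K_j$ of single-antenna users and a base station with $M_j$ antennas, which receives
\begin{align}
Y_j=U_j+V_j+Z_j,\qquad U_j=\sum_{k\in\K_j}\vec h_kX_k,\qquad V_j=\varepsilon\sum_{k\notin\K_j}\vec g_{kj}X_k .
\end{align}
The direct vectors $\vec h_k\neq0$ and the cross vectors $\vec g_{kj}$ are fixed and known to all nodes. They are real, except in Corollary \ref{Complex}. The parameter $\varepsilon>0$ sets the interference level, and $Z_j\sim\mathcal N(0,I)$ is i.i.d.\ over time. We write $\vec a_{kj}=\vec h_k$ for $k\in\K_j$ and $\vec a_{kj}=\varepsilon\vec g_{kj}$ otherwise. The matrix with columns $\vec h_k$, $k\in\K_j$, is $H_j$. The PIMAC is the case $J=2$, $M_1=M_2=1$, $|\K_1|=2$, $|\K_2|=1$.

User $k$ encodes an independent uniform message for its own base station into $X_k^n\in\R^n$, subject to $\E|X_k^n|^2\le nP_k$, where $P_k>0$. We put $P=\max_kP_k$. The sum-capacity $C_\Sigma$ is the supremum of the sum-rates achievable with vanishing average error probability. A subscript $G$ marks a signal produced by independent i.i.d.\ inputs $X_{kG}\sim\mathcal N(0,P_k)$. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and the norm of a matrix is its operator norm.

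\begin{definition}
Vectors $(\vec g_k)$ are \emph{$r$-matched} to vectors $(\vec h_k)$ if, for all real $(c_k)$,
\begin{align}
\sum_kc_k\vec h_k^{\otimes r}=0\quad\Longrightarrow\quad\sum_kc_k\vec g_k^{\otimes r}=0 .
\end{align}
Equivalently, some linear map $\Lambda_r$ satisfies $\Lambda_r\vec h_k^{\otimes r}=\vec g_k^{\otimes r}$ for all $k$. An ordered pair $(i,j)$ of distinct cells is $r$-matched if $(\vec g_{kj})_{k\in\K_i}$ is $r$-matched to $(\vec h_k)_{k\in\K_i}$.
\end{definition}
The genie condition mentioned above is the case $r=1$. The cases that matter here are $r=2$ and $r=3$.

\section{Treating interference as noise}
\label{Schemes}
For any independent inputs satisfying the power constraints, i.i.d.\ random coding and SD achieve the sum-rate $\sum_j[h(Y_j)-h(V_j+Z_j)]$. We evaluate this for Gaussian inputs, then with modulated powers (PM-TIN), and then for skewed inputs (SK-TIN).

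\subsection{SD-TIN}
Define
\begin{align}
N_j=I+\sum_{k\notin\K_j}P_k\vec a_{kj}\vec a_{kj}^T,\qquad T_j=N_j+\sum_{k\in\K_j}P_k\vec h_k\vec h_k^T .
\end{align}
Gaussian inputs at full power achieve
\begin{align}
\RT=\sum_j\frac12\log\frac{\det T_j}{\det N_j}.
\end{align}
To compare other inputs with these, let
\begin{align}
D_j=D(Y_j^n\|Y_{jG}^n),\qquad \tilde D_j=D(V_j^n+Z_j^n\|V_{jG}^n+Z_j^n).
\end{align}
Suppose that the $X_k^n$ are independent, with zero mean and $\E|X_k^n|^2=np_k$. Writing each entropy as the cross entropy with its Gaussian counterpart minus the relative entropy, we get
\begin{align}
\label{Identity}
\sum_j\left[h(Y_j^n)-h(V_j^n+Z_j^n)\right]=n\RT-\frac n2\sum_k\mu_k(P_k-p_k)+\sum_j(\tilde D_j-D_j),
\end{align}
where, for $k\in\K_i$,
\begin{align}
\label{Mu}
\mu_k=\vec h_k^TT_i^{-1}\vec h_k-\varepsilon^2\sum_{j\ne i}\vec g_{kj}^T(N_j^{-1}-T_j^{-1})\vec g_{kj}.
\end{align}
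All terms are finite, since the inputs have finite power and every observation contains Gaussian noise.

The next two schemes change the inputs of one cell $i$ only. Given real numbers $(c_k)_{k\in\K_i}$, put
\begin{align}
\label{Q}
\Gamma_l^{(r)}=\sum_{k\in\K_i}c_k\vec a_{kl}^{\otimes r},\qquad
Q_r=\sum_{l\ne i}\left\langle\Gamma_l^{(r)},\left[(N_l^{-1})^{\otimes r}-(T_l^{-1})^{\otimes r}\right]\Gamma_l^{(r)}\right\rangle .
\end{align}

\subsection{PM-TIN}
This scheme is a local version of the time division in \cite{CS}. Suppose that $\Gamma_i^{(2)}=0$. For small $t>0$, user $k\in\K_i$ sends Gaussian symbols of power $P_k+tc_k$ during half of the time, and of power $P_k-tc_k$ during the other half. The rate of cell $i$ does not change. For $l\ne i$, both $T_l$ and $N_l$ change by the matrix $\pm t\Gamma_l^{(2)}$. Since
\begin{align*}
\log\det(N+t\Gamma)=\log\det N+t\operatorname{tr}(N^{-1}\Gamma)-\tfrac{t^2}{2}\langle\Gamma,(N^{-1})^{\otimes2}\Gamma\rangle+O(t^3),
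\end{align*}
the sum-rate is
\begin{align}
\label{PM}
R_\Sigma^{\text{PM-TIN}}=\RT+\tfrac14t^2Q_2+O(t^3).
\end{align}

\subsection{SK-TIN}
This scheme uses Hermite perturbations, as in \cite{AZ,Liu}. Suppose that $\Gamma_i^{(3)}=0$, and let $\mathrm{He}_r$ denote the monic Hermite polynomials. User $k\in\K_i$ draws its symbols from the law whose density with respect to $\mathcal N(0,P_k)$ is
\begin{align}
f_k(x)=1+t_k\mathrm{He}_3(x/\sqrt{P_k})+t_k^2\mathrm{He}_6(x/\sqrt{P_k}),\qquad t_k=tc_kP_k^{-3/2}.
\end{align}
The polynomial $\mathrm{He}_6-\frac12\mathrm{He}_3^2$ is bounded below, and $1+y+y^2/2\ge1/2$. Hence $f_k>0$ for small $t$. By orthogonality, this is a probability law with mean zero and variance $P_k$.

Consider any observation $O=\sum_k\vec a_kX_k+Z$, with covariance $T$. Its density with respect to the law of $O_G$ is
\begin{align*}
\E\Big[\prod_{k\in\K_i}f_k(X_{kG})\,\Big|\,O_G\Big]=1+tp+t^2q_t,
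\end{align*}
where $q_t$ is bounded in $L^3$ as $t\to0$, by Jensen's inequality. With $\vec b_k=T^{-1/2}\vec a_k$, the formula for conditional expectations of Hermite polynomials gives
\begin{align*}
p=\sum_{k\in\K_i}c_k|\vec b_k|^3\,\mathrm{He}_3\left(\vec b_k^TT^{-1/2}O_G/|\vec b_k|\right),\qquad
\E p^2=6\sum_{k,l\in\K_i}c_kc_l(\vec b_k^T\vec b_l)^3,
\end{align*}
where terms with $\vec b_k=0$ are zero. Now $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$ uniformly on $x\ge-1$. Therefore
\begin{align*}
D(O\|O_G)=3t^2\langle\Gamma,(T^{-1})^{\otimes3}\Gamma\rangle+O(t^3),\qquad\Gamma=\sum_{k\in\K_i}c_k\vec a_k^{\otimes3}.
\end{align*}
In particular $D_i=O(t^3)$, while $\tilde D_i=0$. By \eqref{Identity} with $n=1$,
\begin{align}
\label{SK}
R_\Sigma^{\text{SK-TIN}}=\RT+3t^2Q_3+O(t^3).
\end{align}

\section{When SD-TIN is outperformed}
\label{Comparison}
We first compare the three schemes.

\begin{theorem}
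\label{Never}
Suppose that a pair $(i,j)$ is not 2-matched or is not 3-matched, and that $H_j$ has rank $M_j$. Then $C_\Sigma>\RT$ for every $\varepsilon>0$ and all positive powers.
\end{theorem}
\begin{proof}
Choose $r\in\{2,3\}$ and $(c_k)$ with $\Gamma_i^{(r)}=0$ and $\Gamma_j^{(r)}\ne0$. If $A\succeq B\succ0$, then $A^{\otimes r}\succeq B^{\otimes r}$, and the order is strict if $A\succ B$. We have $N_l^{-1}\succeq T_l^{-1}$ for all $l$, and $N_j^{-1}\succ T_j^{-1}$ by the rank assumption. Thus $Q_r>0$ in \eqref{Q}, and \eqref{PM} or \eqref{SK} exceeds $\RT$ for small $t$.
\end{proof}

Even if all pairs are matched, overloaded cells can gain at high INR by aligning their interference. The periodic inputs below are a soft form of lattice alignment, which was applied to the PIMAC in \cite{GCDS}. For $k\notin\K_2$, let $\eta_k$ be the first entry of $\vec g_{k2}$.

\begin{theorem}
\label{High}
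Let all powers equal $P$, and let each $H_j$ have rank $M_j$. Suppose that for each $j\ne2$ and each nonzero $\sigma\in\{0,\pm1\}^{\K_j}$, the vector $(\sigma_k\eta_k)_{k\in\K_j}$ lies outside the row space of $H_j$. Then there is $\kappa'$, depending only on the direct and cross vectors, such that $C_\Sigma>\RT$ whenever $\varepsilon\le1$ and $\varepsilon^2P\ge\kappa'$.
\end{theorem}
\begin{proof}
The hypothesis implies $\eta_k\ne0$. Put $\rho=\varepsilon^2P$. All limits below are taken as $\rho\to\infty$, uniformly in $\varepsilon\le1$. The users of cell 2 stay Gaussian. Every other user has density $1+\sin(\varepsilon\eta_kx)$ with respect to $\mathcal N(0,P)$. Its power is $P$, and its mean $m_k$ satisfies $m_k^2/P=\rho\eta_k^2e^{-\rho\eta_k^2}\to0$.

The means add terms $\frac12m_km_l\vec a_{kj}^TT_j^{-1}\vec a_{lj}$, $k\ne l$, to the cross entropy of $Y_j$. These tend to zero, because $\vec a_{kj}^TT_j^{-1}\vec a_{kj}\le1/P$. The same holds for $V_j+Z_j$. So the sum-rate is
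\begin{align}
\label{Periodic}
\RT+\sum_j(\tilde D_j-D_j)+o(1).
\end{align}

Next we show that $D_j\to0$. The function $\prod_{k\notin\K_2}(1+\sin(\varepsilon\eta_kx_k))-1$ is a fixed linear combination of the exponentials $e^{\mathrm i\varepsilon\theta^Tx}$, where $\theta\ne0$ has entries $\theta_k\in\{0,\pm\eta_k\}$ outside $\K_2$ and vanishes on $\K_2$. Let $A_j$ be the matrix with all columns $\vec a_{kj}$. No such $\theta$ equals $A_j^T\ell$ for a vector $\ell$. Indeed, restricting this equation to $\K_j$ would force $H_j^T\ell=0$, so that $\ell=0$ and $\theta=0$. Since $A_j$ has rank $M_j$ for all $\varepsilon\in[0,1]$, the distance from $\theta$ to its row space is continuous in $\varepsilon$, and hence at least some $c>0$.

The projection of the Gaussian input vector $X_G$ onto $\ker A_j$ is independent of the complementary projection and of $Z_j$. Therefore
\begin{align*}
\left|\E\left[e^{\mathrm i\varepsilon\theta^TX_G}\,\middle|\,Y_{jG}\right]\right|\le e^{-c^2\rho/2}.
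\end{align*}
Thus the density of $Y_j$ with respect to the law of $Y_{jG}$ tends uniformly to one, and $D_j\to0$.

Finally, let $\xi$ be the first entry of $V_2+Z_2$. Since $\E e^{\mathrm i\varepsilon\eta_kX_k}\to\mathrm i/2$ for each $k\notin\K_2$, the quantity $|\E e^{\mathrm i\xi}|$ has a positive limit, whereas $\E e^{\mathrm i\xi_G}\to0$. By Pinsker's inequality, $\tilde D_2$ stays bounded away from zero. The claim follows from \eqref{Periodic}.
\end{proof}

\section{Sum-capacity upper bound}
\label{Upper}
Let $W(A,B)$ be the quadratic Wasserstein distance, that is, the infimum of $(\E|A-B|^2)^{1/2}$ over all couplings of the two laws. Put
\begin{align}
W_\sigma(A,B)=W(A+\sigma Z,B+\sigma Z),
\end{align}
where $Z$ is an independent standard Gaussian vector. In the following facts, summands are independent.
\begin{itemize}
\item[(W1)] Adding summands with the same law to both arguments does not increase $W$. Hence $W_\sigma$ is nonincreasing in $\sigma$, and the triangle inequality gives $W_\sigma(A+A',B+B')\le W_\sigma(A,B)+W_\sigma(A',B')$.
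\item[(W2)] If $\|L\|\le\lambda$, then $W_{\lambda\sigma}(LA,LB)\le\lambda W_\sigma(A,B)$. To see this, apply $L$ to a coupling and add Gaussian noise of covariance $\sigma^2(\lambda^2I-LL^T)$.
\item[(W3)] If all vectors have zero mean, then $W_{\sqrt2\sigma}(A+A',B+B')^2\le W_\sigma(A,B)^2+W_\sigma(A',B')^2$. This follows by adding independent optimal couplings \cite{Tanaka}.
\item[(W4)] $D(A+\sigma Z\|B+\sigma Z)\le W(A,B)^2/(2\sigma^2)$, by joint convexity of relative entropy applied to a coupling.
\item[(W5)] If $B\sim\mathcal N(0,T)$ with $T\succ0$, then $W(A,B)^2\le2\|T\|D(A\|B)$. This is Talagrand's inequality \cite{Talagrand} after a linear change of variables.
\end{itemize}
A block $X\in\R^n$ sent along a vector $\vec h$ is received as $\vec h\otimes X$. The main tool is the following inequality, which we prove in the next section.

\begin{theorem}
\label{Stab}
Let $\vec g_1,\dots,\vec g_K\in\R^m$ be 2-matched and 3-matched to nonzero $\vec h_1,\dots,\vec h_K\in\R^M$. There is a constant $C$, depending only on these vectors, with the following property. For every $n$ and $s>0$, all independent zero-mean $X_1,\dots,X_K\in\R^n$ with finite second moments, and all independent $G_k\sim\mathcal N(0,P_kI_n)$ with $P_k\le s^2$,
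\begin{align}
W_{Cs}\Big(\sum_k\vec g_k\otimes X_k,\sum_k\vec g_k\otimes G_k\Big)\le C\,W_s\Big(\sum_k\vec h_k\otimes X_k,\sum_k\vec h_k\otimes G_k\Big).
\end{align}
\end{theorem}

It yields an upper bound which meets the rate of SD-TIN.

\begin{theorem}
\label{Main}
Suppose that every pair of distinct cells is 2-matched and 3-matched. Then there is $\kappa>0$, depending only on the direct and cross vectors, such that
\begin{align}
\label{Regime}
\varepsilon^2(1+P)\le\kappa\quad\Longrightarrow\quad C_\Sigma=\RT .
\end{align}
If the matrices $\vec h_k\vec h_k^T$, $k\in\K_j$, are linearly independent in each cell $j$, then the hypothesis holds for all cross vectors, and one $\kappa$ serves for all those with $|\vec g_{kj}|\le1$.
\end{theorem}
\begin{proof}
By Fano's inequality, any reliable sequence of codes satisfies
\begin{align}
\label{Fano}
nR_\Sigma\le\sum_j\left[h(Y_j^n)-h(V_j^n+Z_j^n)\right]+o(n).
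\end{align}
Subtracting the means of the inputs preserves these entropies and does not increase the powers. We may therefore apply \eqref{Identity} with $p_k\le P_k$.

Let $s^2=2(1+P)$. Below, $C_1,C_2,C_3$ depend only on the direct and cross vectors. For small $\kappa$, we have $N_j\preceq2I$ and $\|T_j\|\le C_1s^2$. Since $\varepsilon^2s^2\le2\kappa$, \eqref{Mu} then gives
\begin{align*}
\mu_k\ge\frac{|\vec h_k|^2}{C_1s^2}-\varepsilon^2\sum_{j\ne i}|\vec g_{kj}|^2\ge0
\end{align*}
for small $\kappa$. It remains to prove that $\sum_j\tilde D_j\le\sum_jD_j$. Define
\begin{align*}
d_j=W_s(U_j^n,U_{jG}^n),\qquad e_j=W_{1/\sqrt2}(V_j^n,V_{jG}^n).
\end{align*}
Splitting the receiver noise into two halves and using (W4), we obtain
\begin{align}
\label{InEq1}
\tilde D_j\le e_j^2.
\end{align}
Apply Theorem \ref{Stab} to each pair $(i,j)$, with a common constant $C_2$, and scale by $\varepsilon$. For small $\kappa$ we have $\varepsilon C_2s\le1/\sqrt2$, so (W1) gives
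\begin{align}
\label{InEq2}
e_j\le C_2\varepsilon\sum_{i\ne j}d_i .
\end{align}
Furthermore,
\begin{align}
d_j&\stackrel{(a)}{\le}W(U_j^n+V_{jG}^n+Z_j^n,\,Y_{jG}^n)\nonumber\\
&\stackrel{(b)}{\le}e_j+W(Y_j^n,Y_{jG}^n)\nonumber\\
\label{InEq3}
&\stackrel{(c)}{\le}e_j+s\sqrt{2C_1D_j},
\end{align}
where $(a)$ uses (W1) and $N_j\preceq s^2I$, $(b)$ uses the triangle inequality and (W1), and $(c)$ is (W5). Combining \eqref{InEq2} and \eqref{InEq3},
\begin{align*}
\sum_je_j^2\le C_3\kappa\Big(\sum_je_j^2+\sum_jD_j\Big).
\end{align*}
If $C_3\kappa\le1/2$, this gives $\sum_je_j^2\le\sum_jD_j$. With \eqref{InEq1}, \eqref{Identity} and \eqref{Fano}, we conclude that $R_\Sigma\le\RT$.

For the last statement, suppose that the tensor squares in cell $i$ are linearly independent. So are the tensor cubes: contract a relation among them with a vector that is orthogonal to no $\vec h_k$. Thus any vectors are 2-matched and 3-matched to $(\vec h_k)_{k\in\K_i}$. Use Theorem \ref{Stab} with $m=1$, with coefficient one for user $k$ and zero for the others. It gives $W_{Cs}(X_k^n,X_{kG}^n)\le Cd_i$, where $C$ depends only on the direct vectors. By (W1) and (W2), \eqref{InEq2} then holds with one constant for all $|\vec g_{kj}|\le1$. The other constants use the cross vectors only through their norms.
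\end{proof}

\section{Proof of the stability inequality}
\label{StabProof}
The idea is visible for three users and two antennas. Suppose that $(X_1+X_3,X_2+X_3)$ is nearly Gaussian, and let $X_3'$ be an independent copy of $X_3$. Adding the two coordinates shows that $X_1+X_2+2X_3$ is nearly Gaussian. Adding independent copies of them shows the same for $X_1+X_2+X_3+X_3'$. After cancelling $X_1+X_2$, we find that $2X_3$ and $X_3+X_3'$ are about equally far from their Gaussian counterparts. But doubling multiplies this distance by $2$, while adding a copy multiplies it by at most $\sqrt2$. So the distance must be small. We now justify the cancellation and treat general vectors.

By scaling, assume that $s=1$. If $\vec h_l=\lambda\vec h_k$ for some $l\ne k$, then 3-matching gives $\vec g_l^{\otimes3}=(\lambda\vec g_k)^{\otimes3}$, and so $\vec g_l=\lambda\vec g_k$. We can then merge the two users into $X_k+\lambda X_l$, and likewise $G_k+\lambda G_l$. Hence we may assume that no two $\vec h_k$ are parallel, and that $P_k\le P_0$ for a constant $P_0$ depending only on the original direct vectors. If $K=1$, the theorem follows from (W2), so let $K\ge2$. Put
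\begin{align*}
d=W_1\Big(\sum_k\vec h_k\otimes X_k,\sum_k\vec h_k\otimes G_k\Big).
\end{align*}
Constants $C$ may change from line to line. They never depend on $n$, on the laws of the $X_k$, or on the $P_k\le P_0$.

\subsection{Formal sums and cancellation}
Let $\mathcal F$ be the free abelian group on the symbols $[u]_k$, where $u\in\R^m\setminus\{0\}$ and $1\le k\le K$. Put $[0]_k=0$. To a finite list of signed symbols, we attach two random vectors:
\begin{align}
A=\sum_{+[u]_k}u\otimes X_k+\sum_{-[u]_k}u\otimes G_k,\qquad
B=\sum_{+[u]_k}u\otimes G_k+\sum_{-[u]_k}u\otimes X_k .
\end{align}
Each term uses a fresh independent copy of $X_k$ or $G_k$. An element $\phi\in\mathcal F$ has a reduced list, in which no symbol occurs with both signs. Using this list, define $\|\phi\|_\sigma=W_\sigma(A,B)$. The \emph{size} of $\phi$ is the sum of $1+|u|$ over the list.

Let $\delta$ be the automorphism of $\mathcal F$ given by $\delta[u]_k=[u/2]_k$. By symmetry, scaling and (W3),
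\begin{align}
\label{Scaling}
\|-\phi\|_\sigma=\|\phi\|_\sigma,\qquad\|\delta\phi\|_\sigma=\tfrac12\|\phi\|_{2\sigma},\qquad\|2\delta\phi\|_\sigma\le\tfrac1{\sqrt2}\|\phi\|_{\sqrt2\sigma}.
\end{align}
Here $2\delta\phi=\delta\phi+\delta\phi$ is a sum in $\mathcal F$.

\begin{lemma}
\label{Cancel}
For each $b$ there is $C$ such that, for all $\phi,\phi'$ of size at most $b$ and all $\sigma\ge0$,
\begin{align}
\|\phi+\phi'\|_{\sigma+C}\le\|\phi\|_\sigma+\|\phi'\|_\sigma+Cd.
\end{align}
\end{lemma}
\begin{proof}
Concatenate the two lists. By (W1), the resulting vectors satisfy $W_\sigma(A,B)\le\|\phi\|_\sigma+\|\phi'\|_\sigma$. We must delete at most $b$ pairs $+[u]_k,-[u]_k$.

Such a pair contributes a summand with the law of $u\otimes(X_k+G_k)$ to both $A$ and $B$. Let $A_0,B_0$ be the remaining parts. Put $L=u\vec h_k^T/|\vec h_k|^2$, so that $L\vec h_k=u$. Add an independent copy of $\sum_{l\ne k}L\vec h_l\otimes X_l+\|L\|Z$ to both $A$ and $B$. The common summand becomes
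\begin{align*}
R=\sum_lL\vec h_l\otimes X_l+\|L\|Z+u\otimes G_k .
\end{align*}
By (W1) and (W2), $W(R,R_G)\le\|L\|d$ for a zero-mean Gaussian $R_G$ of covariance at most $C^2I$. Therefore
\begin{align*}
W_{\sigma+C}(A_0,B_0)\le W_\sigma(A_0+R_G,B_0+R_G)\le W_\sigma(A,B)+2\|L\|d.
\end{align*}
Repeating this for each pair proves the lemma.
\end{proof}

Call a family of elements of $\mathcal F$ \emph{negligible} if it has bounded size and if, for a single constant $C$, all its members satisfy $\|\phi\|_C\le Cd$ for all admissible $n$, $X_k$ and $P_k$. We write $\phi\equiv\phi'$ if $\phi-\phi'$ is negligible. When such an identity contains variables, it means that the differences form a negligible family as the variables range over any bounded set. By Lemma \ref{Cancel}, we may add or subtract a bounded number of these identities.

By (W2), for matrices $L\in\R^{m\times M}$,
\begin{align}
\label{Basic}
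\sum_k[L\vec h_k]_k\equiv0 .
\end{align}
Theorem \ref{Stab} is exactly the statement $\sum_k[\vec g_k]_k\equiv0$.

\begin{lemma}
\label{Contract}
(i) Let $(\phi_\alpha)_{\alpha\in[0,1]}$ have bounded size. If $\phi_\alpha\equiv\delta\phi_{\tau(\alpha)}$ for some map $\tau:[0,1]\to[0,1]$, then $\phi_\alpha\equiv0$.

(ii) If $\phi\equiv2\delta\phi$, then $\phi\equiv0$.
\end{lemma}
\begin{proof}
For (i), fix the inputs and put $w(\sigma)=\sup_\alpha\|\phi_\alpha\|_\sigma$. This is finite, because the sizes are bounded and the second moments are finite. By Lemma \ref{Cancel} and \eqref{Scaling}, there is $C$ such that
\begin{align*}
w(\sigma+C)\le\tfrac12w(2\sigma)+Cd\qquad\text{for all }\sigma\ge C.
\end{align*}
Taking $\sigma=C$ gives $w(2C)\le2Cd$.

For (ii), we get in the same way $\|\phi\|_{\sigma+C}\le2^{-1/2}\|\phi\|_{\sqrt2\sigma}+Cd$ for $\sigma\ge C$. Take $\sigma=3C$. Since $3\sqrt2\ge4$, this gives $(1-2^{-1/2})\|\phi\|_{4C}\le Cd$.
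\end{proof}

\subsection{Polynomial structure}
Write $\Delta_vf(u)=f(u+v)-f(u)$.

\begin{lemma}
\label{Poly}
There are maps $B_{k,r}:(\R^m)^r\to\mathcal F$ such that
\begin{align}
\label{Expansion}
[u]_k\equiv\sum_{r=1}^{K-2}B_{k,r}(u,\dots,u).
\end{align}
Each $B_{k,r}(u_1,\dots,u_r)$ is a fixed integer combination of symbols $[q_1u_1+\dots+q_ru_r]_k$ with fixed rational $q_i$. Modulo $\equiv$, it is symmetric, and additive in each argument.
\end{lemma}
\begin{proof}
Fix $k$, and take vectors $u_0$ and $u_l$, $l\ne k$. Since $\vec h_l$ is not parallel to $\vec h_k$, there is a fixed $\ell_l$ with $\ell_l^T\vec h_l=0$ and $\ell_l^T\vec h_k=1$. Put $L_l=u_l\ell_l^T$ and $L_0=u_0\vec h_k^T/|\vec h_k|^2$. Apply $\prod_{l\ne k}\Delta_{L_l}$ to \eqref{Basic} at $L=L_0$. The terms of each user $l\ne k$ cancel, because $L_l\vec h_l=0$. Hence all $(K-1)$-fold differences of $u\mapsto[u]_k$ are $\equiv0$.

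We now remove one degree at a time. Let $f(u)$ be a fixed integer combination of symbols $[qu]_k$ with rational $q$, and suppose that its $(r+1)$-fold differences are $\equiv0$, where $r\ge1$. Define
\begin{align*}
F(u_1,\dots,u_r)=\Delta_{u_1}\cdots\Delta_{u_r}f(0),\qquad B(u_1,\dots,u_r)=F(u_1/r!,u_2,\dots,u_r).
\end{align*}
The map $F$ is symmetric. It is additive in each argument modulo $\equiv$, since $\Delta_{u+v}-\Delta_u-\Delta_v=\Delta_u\Delta_v$. Consequently
\begin{align*}
B(u_1,\dots,u_r)\equiv(r!)^{r-1}F(u_1/r!,\dots,u_r/r!),
\end{align*}
so $B$ is symmetric and multi-additive modulo $\equiv$, and $r!B\equiv F$. At any base point, the $r$-fold differences of both $f(u)$ and $B(u,\dots,u)$ are therefore $\equiv F$. Thus $f(u)-B(u,\dots,u)$ has the same form as $f$, and its $r$-fold differences are $\equiv0$.

Start with $f(u)=[u]_k$, and apply this step for $r=K-2,\dots,1$. The final remainder vanishes at $u=0$ and has first differences $\equiv0$, so it is $\equiv0$.
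\end{proof}

Additivity lets us move rational factors from one argument to another. The channel gains may be irrational, and so we need the next lemma.

\begin{lemma}
\label{Real}
For every fixed $u$, we have $B_{k,1}(u)\equiv0$. For $r\ge2$, $2\le t\le r$, and all fixed $u_1,\dots,u_r$ and $\alpha\in\R$,
\begin{align}
B_{k,r}(\alpha u_1,u_2,\dots,u_r)\equiv B_{k,r}(u_1,\dots,\alpha u_t,\dots,u_r).
\end{align}
\end{lemma}
\begin{proof}
By the form of $B_{k,r}$, applying $\delta$ halves all its arguments. Additivity gives $B_{k,1}(u)\equiv2\delta B_{k,1}(u)$, and Lemma \ref{Contract}(ii) proves the first claim.

For the second claim, let $\phi_\alpha$ be the left side minus the right side. Since $\phi_1=0$, additivity gives $\phi_{\alpha+1}\equiv\phi_\alpha$, and likewise $\delta\phi_{\alpha+1}\equiv\delta\phi_\alpha$. Halving all $r$ arguments and multiplying one of them by $2^r$ does not change a multi-additive map. Hence, for $\alpha\in[0,1]$,
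\begin{align*}
\phi_\alpha\equiv\delta\phi_{2^r\alpha}\equiv\delta\phi_{\tau(\alpha)},
\end{align*}
where $\tau(\alpha)$ is the fractional part of $2^r\alpha$. These steps use a bounded number of identities with bounded arguments, so they are uniform in $\alpha$. Lemma \ref{Contract}(i) gives $\phi_\alpha\equiv0$ on $[0,1]$, and periodicity extends this to every $\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{Stab}}
Let $\mathcal A$ be the quotient of $\mathcal F$ by the subgroup of negligible elements. For $r\ge2$, the map $B_{k,r}$ with values in $\mathcal A$ is multi-additive, and real scalars move freely between its arguments. By the universal property of the tensor product, there is an additive map $\beta_{k,r}:(\R^m)^{\otimes r}\to\mathcal A$ which sends $u_1\otimes\dots\otimes u_r$ to $B_{k,r}(u_1,\dots,u_r)$. Thus \eqref{Expansion} becomes
\begin{align}
\label{Tensor}
[u]_k=\sum_{r=2}^{K-2}\beta_{k,r}(u^{\otimes r})\quad\text{in }\mathcal A,
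\end{align}
where an empty sum is zero. Define the symmetric multi-additive maps
\begin{align}
\label{Phi}
\Phi_r(L_1,\dots,L_r)=\sum_k\beta_{k,r}(L_1\vec h_k\otimes\dots\otimes L_r\vec h_k).
\end{align}
By \eqref{Basic} and \eqref{Tensor}, $\sum_r\Phi_r(L,\dots,L)=0$ for all $L$. We claim that every $\Phi_r$ vanishes. Otherwise, let $r$ be the largest index for which it does not. Taking $r$-fold differences gives $r!\,\Phi_r(L_1,\dots,L_r)=0$ for all $L_1,\dots,L_r$. Replacing $L_1$ by $L_1/r!$ gives $\Phi_r=0$, a contradiction.

Every integer $r\ge2$ is a sum of twos and threes. Hence a tensor product $\Lambda_r$ of copies of $\Lambda_2$ and $\Lambda_3$ satisfies $\Lambda_r\vec h_k^{\otimes r}=\vec g_k^{\otimes r}$ for all $k$. Like any linear map between these tensor spaces, $\Lambda_r$ is a finite sum of maps $L_1\otimes\dots\otimes L_r$. Since $\Phi_r=0$, it follows that $\sum_k\beta_{k,r}(\vec g_k^{\otimes r})=0$. Summing over $r$ and using \eqref{Tensor}, we obtain $\sum_k[\vec g_k]_k\equiv0$. \hfill$\square$

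\section{Discussion}
\label{Discussion}
If each $H_j$ has rank $M_j$, then Theorems \ref{Never} and \ref{Main} cover all channels. Either every pair is 2-matched and 3-matched, and SD-TIN is optimal for all small $\varepsilon$, or SD-TIN is optimal for no $\varepsilon>0$. Which case occurs does not depend on the powers.

In the PIMAC of \cite{CS}, the MAC has direct gains $(1,1)$ and cross gains $(h_{12},h_{22})$. These are 2-matched if and only if $h_{12}^2=h_{22}^2$, which is the equality case in the comparison of \cite{CS}. They are 3-matched if and only if $h_{12}=h_{22}$. So the cubic condition cannot be dropped. With a second antenna, on the other hand, any three pairwise non-parallel direct vectors have linearly independent tensor squares. Such a 3-user MAC and a point-to-point link therefore have a noisy interference regime for all cross vectors. In general, we have the following count.

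\begin{corollary}
\label{Generic}
Let every cell have $K$ users and $M$ antennas. For Lebesgue-almost all real direct and cross vectors, the following hold.
\begin{itemize}
\item[(i)] If $K\le M(M+1)/2$, there is $\kappa>0$ such that $C_\Sigma=\RT$ whenever $\varepsilon^2(1+P)\le\kappa$.
\item[(ii)] If $K>M(M+1)/2$, then $C_\Sigma>\RT$ for all $\varepsilon>0$ and all positive powers.
\item[(iii)] If $K>M$, there is $\kappa'$ such that $C_\Sigma>\RT$ whenever all powers equal $P$, $\varepsilon\le1$ and $\varepsilon^2P\ge\kappa'$.
\end{itemize}
\end{corollary}
\begin{proof}
The matrices $\vec h\vec h^T$ span the space of symmetric matrices, whose dimension is $M(M+1)/2$. In case (i), the Gram determinant of $K$ of them is therefore a nonzero polynomial. It is nonzero almost everywhere, and Theorem \ref{Main} applies.

In case (ii), cell 1 has a nontrivial relation $\sum_kc_k\vec h_k\vec h_k^T=0$. Almost all cross vectors violate it, and almost every $H_2$ has rank $M$. Theorem \ref{Never} applies.

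In case (iii), for almost every $H_j$, any $K-1$ of its columns span $\R^M$. So for each $k$, some vector in $\ker H_j$ has a nonzero $k$-th entry. If $\sigma_k\ne0$, this vector is not orthogonal to $(\sigma_l\eta_l)_l$ for almost all $\eta$. Theorem \ref{High} applies.
\end{proof}

For $M<K\le M(M+1)/2$, equal powers $P\ge1$ and $\varepsilon\le1$, parts (i) and (iii) show that SD-TIN is optimal below one constant value of $\varepsilon^2P$ and sub-optimal above another. This differs from the symmetric 2-user IC, where the condition $\varepsilon(1+\varepsilon^2P)\le1/2$ of \cite{SKC,MK,AV} allows an unbounded INR.

For complex channels, the matrices $\vec h\vec h^*$ span a space of real dimension $M^2$, so one might expect the threshold $M^2$. Improper Gaussian signals, which were used for interfering uplinks in \cite{CJW}, prevent this.

\begin{corollary}
\label{Complex}
Parts (i) and (ii) of Corollary \ref{Generic} also hold for almost all complex channel vectors, with complex inputs, circularly symmetric noise, and circularly symmetric Gaussian codes in SD-TIN.
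\end{corollary}
\begin{proof}
For (ii), choose complex $(c_k)\ne0$ with $\sum_{k\in\K_1}c_k\vec h_k\vec h_k^T=0$, where the transpose involves no conjugation. In the two halves of the time, let user $k\in\K_1$ send Gaussian symbols with $\E|X_k|^2=P_k$ and $\E X_k^2=\pm tc_k$. Viewed as a real vector, the output of base station $l$ has its covariance changed by some $\pm t\Gamma_l$. Here $\Gamma_1=0$, and $\Gamma_2\ne0$ for almost all cross vectors. The expansion \eqref{PM} and the proof of Theorem \ref{Never} apply to these real matrices.

For (i), almost every cell has the property that both families $(\vec h_k\vec h_k^T)$ and $(\vec h_k\vec h_k^*)$ are linearly independent over $\mathbb C$. In particular, no two direct vectors are parallel. Repeat Section \ref{StabProof} with $X_k\in\mathbb C^n$, $u\in\mathbb C\cong\R^2$ and complex row vectors $L$, replacing $\vec h_k^T/|\vec h_k|^2$ by $\vec h_k^*/|\vec h_k|^2$. Lemmas \ref{Cancel}--\ref{Real} are unchanged. We obtain \eqref{Tensor} and $\Phi_r=0$, where the tensor products in \eqref{Tensor} and \eqref{Phi} are over $\R$.

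Let $\mathcal S$ be the set of finite sums of families $(L_1\vec h_k\otimes L_2\vec h_k)_k$. It is a module over the ring $\mathbb C\otimes_\R\mathbb C$, which is isomorphic to $\mathbb C\times\mathbb C$ through $x\otimes y\mapsto(xy,x\bar y)$. By the two independence assumptions, $\mathcal S$ projects onto $\mathbb C^K$ in each factor. Multiplying by $(1,0)$ and $(0,1)$ shows that $\mathcal S$ contains every family. In particular, it contains the family equal to $1\otimes1$ at a given user $k$ and to zero elsewhere. Tensoring with $r-2$ further factors, given by a row vector $L$ with $L\vec h_k=1$, and using $\Phi_r=0$, we get $\beta_{k,r}(1^{\otimes r})=0$ for all $r\ge2$. Hence $[1]_k\equiv0$.

This is the bound $W_{Cs}(X_k^n,X_{kG}^n)\le Cd_i$ used at the end of the proof of Theorem \ref{Main}. The log-densities of the reference Gaussians are Hermitian quadratic forms, so the cross entropies in \eqref{Identity} still depend only on the powers $p_k$. The rest of that proof changes only in numerical constants.
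\end{proof}

\section{Conclusion}
\label{Conclusion}
We have determined when naive TIN has a noisy interference regime in the uplink with single-antenna users. For almost all gains, $M$ antennas per base station provide such a regime for up to $M(M+1)/2$ users per cell, and for no more. For real channels whose direct matrices have full row rank, the only obstructions are changes of variance or skewness that are hidden from the intended base station and visible at another one. The proof does not give a useful numerical value of $\kappa$. Finding the largest value, and extending the criterion to users with several antennas, are left open.

\end{document}
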